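# Unconditional Round Lower Bounds for Two Variables per Inequality Systems and Generalized Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatorial interior point methods find their step directions from difference constraints in pure networks, and from TVPI (two variables per inequality) systems in generalized networks. Difference constraints on $n$ variables can be decided in one pass over the input while storing $n^2$ of them. We show that, for every $\varepsilon>0$ and every polynomial bound on the memory, TVPI systems with polynomially many inequalities and $n$-bit coefficients require $n^{1-\varepsilon}$ passes. This nearly matches the $O(n)$ passes known to suffice for arbitrary linear programs of this size. We also show that, with $n^{2-\varepsilon}$ bits of memory, generalized shortest paths require $n^{\Omega(1)}$ passes, even in acyclic networks without parallel arcs that have costs in $\{-1,0,1\}$ and $O(\log n)$-bit gains. Both bounds hold for randomized algorithms and for rounds of two-party communication, and neither uses a complexity assumption.

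## 1. Introduction

We prove lower bounds on the number of sequential stages needed to solve the step direction problem for generalized flows. Wallacher and Zimmermann ([21]) obtain a descent direction for the pure minimum cost flow problem from a cycle of nonpositive cost, which amounts to testing a system of difference constraints. Goldfarb and Lin ([13]) carried this method over to networks with gains. There the difference constraints become a TVPI system, and solving it dominates each iteration. One would like to know whether gains make this problem harder in an essential way.

We show that they do when memory or communication is limited. For difference constraints, one scan of the arcs finds the cheapest arc between each pair of nodes, and nothing else matters. With gains, almost $n$ scans are needed. This holds for every fixed polynomial bound on the memory, on systems with $n$-bit coefficients and a larger polynomial number of inequalities. In this model, TVPI systems are therefore nearly as sequential as general linear programs.

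Our second result removes the parallel arcs and the long coefficients. It shows that an algorithm with $n^{2-\varepsilon}$ bits of memory needs polynomially many scans to compute a generalized shortest path.

Bounds of this kind are usually proved by encoding a chain of pointers. The obstacle here is that a bundle of parallel arcs acts on a node potential as an increasing concave function, so it cannot permute the values of a pointer. We therefore write each new pointer in the low-order part of the potential, and erase old pointers by recomputing them, as in Bennett's ([5]) reversible simulation. This keeps $\Theta(\log n)$ pointers in the potential at once, so each must have constant size if the system is to be polynomial. We prove that a nested arrangement of such short pointers is still hard to follow.

Section 2 describes the models and states the results. Section 3 treats nested pointer chasing, and Section 4 encodes it in a TVPI system on a path. In Section 5 we give an encoding in which far fewer arcs carry numerical data, and in Section 6 we make those data short. Section 7 draws a consequence for interior point methods and compares our results with earlier ones.

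## 2. TVPI systems with limited communication

In a generalized network, each arc $e$ has a gain $\gamma_e>0$ and a cost $c_e$. Loops and parallel arcs are allowed unless we exclude them. The TVPI system of the network is

$$\pi_u-\gamma_e\pi_v\le c_e\qquad\text{for every arc } e=(u,v). \tag{1}$$

By Farkas' lemma, (1) is infeasible exactly when there is a generalized circulation of negative cost (see Section 4 of [13]).

A *line* is a map $x\mapsto\gamma x+c$ with $\gamma>0$. Arc $e$ has the line $A_e(x)=\gamma_ex+c_e$. Sending one unit of flow into a path $e_1\dots e_r$ costs

$$A_{e_1}\circ\dots\circ A_{e_r}(0)=\sum_i c_{e_i}\prod_{j<i}\gamma_{e_j}.$$

The *distance* from a source to a sink is the least cost of a path between them.

Suppose that the network is acyclic and no arc leaves the sink. Add a loop of gain $3$ and cost $-1$ at the source, and a loop of gain $1/2$ and cost $0$ at the sink. These loops say that $\pi_{\rm source}\ge 1/2$ and $\pi_{\rm sink}\le 0$. Then

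$$\text{(1) is feasible}\iff\text{the distance is at least }1/2. \tag{2}$$

Necessity follows by chaining the inequalities along a path. For sufficiency, give the sink the value $0$ and every other node without outgoing arcs a large value. Then give each remaining node, in reverse topological order, the largest value that its outgoing arcs allow.

In a *protocol*, the arcs are divided between Alice and Bob. They share random bits and send messages alternately. Each message is one *round*. The last bit sent is the answer, and it must be correct with probability at least $2/3$ on every input.

A *streaming algorithm* makes passes over the arcs, which come in a fixed but arbitrary order. One with $p$ passes and $s$ bits of memory yields a protocol with $2p$ rounds and at most $2ps$ bits. The following upper bound, based on Clarkson's ([8]) method, is quoted only for comparison.

**Theorem 1:** (Assadi, Karpov and Zhang [4])
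For each fixed integer $r\ge1$, a linear program with $n$ variables and $m$ constraints can be solved by a randomized streaming algorithm that makes $O(nr)$ passes and uses the space of $m^{1/r}\,\mathrm{poly}(n,\log m)$ constraints.

Thus, for $m\le n^C$, there is an algorithm with $O(n)$ passes whose memory is a polynomial of degree independent of $C$. Our main results are the next two theorems.

**Theorem 2:**
For all $0<\varepsilon<1$ and $\kappa\ge1$ there is a constant $C$ such that the following holds for all large $n$. Consider systems (1) with at most $n$ variables and at most $n^C$ inequalities, whose data are ratios of $n$-bit integers. Every protocol that decides their feasibility with at most $n^\kappa$ bits has more than $n^{1-\varepsilon}$ rounds. This holds even if the network is a directed path with parallel arcs and a loop at each end.

**Theorem 3:**
For every $0<\varepsilon<1$ there is a $\delta>0$ such that the following holds for all large $n$. Consider acyclic networks with at most $n$ nodes and no parallel arcs, whose costs are in $\{-1,0,1\}$ and whose gains are ratios of positive integers at most $n^\varepsilon$. Every protocol that distinguishes distance at most $1/4$ from distance at least $3/4$ with at most $n^{2-\varepsilon}$ bits has more than $n^\delta$ rounds.

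By (2), Theorem 3 is also a bound for TVPI feasibility.

**Corollary 1:**
Theorems 2 and 3 remain true for randomized streaming algorithms, with passes in place of rounds and memory in place of communication.

*Proof.* Apply Theorem 2 with $\varepsilon/2$ and $\kappa+1$. Apply Theorem 3 with $\varepsilon/2$, and replace its $\delta$ by $\min\{\delta,\varepsilon\}/4$. □

## 3. Nested pointer chasing

Fix integers $q\ge2$, $d\ge1$, $k\ge1$ and an even integer $w\ge2$. Let $[w]=\{0,\dots,w-1\}$.

Consider the tree whose nodes are the words over $\{1,\dots,q\}$ of length at most $d$. Its set of leaves $\Lambda$ is ordered lexicographically. We write $\bar\nu$ for the last leaf below a node $\nu$, and $\lambda^*=(q,\dots,q)$.

If $\nu=(j_1,\dots,j_r)$ and $j_i>1$, the $i$-th *predecessor* of $\nu$ is the last leaf below $(j_1,\dots,j_{i-1},j_i-1)$. The predecessors of a leaf are distinct and precede it. For $y\in[w]^\Lambda$, the *address* $J_\lambda(y)\in[w]^d$ has as its $i$-th coordinate the value of $y$ at the $i$-th predecessor of $\lambda$, or $0$ if there is none.

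The input consists of a table $X_\lambda:[w]^d\to[w]$ for every leaf. The equations

$$y_\lambda=X_\lambda[J_\lambda(y)] \tag{3}$$

for $\lambda\in\Lambda$ determine $y$. The problem is to find the parity of $y_{\lambda^*}$. For $d=1$ this is ordinary pointer chasing.

An address that lacks only a few coordinates can be guessed, which suggests the following schedule. Let $R_0=\emptyset$, and let $R_\tau$ be the set of leaves with fewer than $k$ predecessors outside $R_{\tau-1}$. These sets increase with $\tau$. The first leaf outside $R_{\tau-1}$ belongs to $R_\tau$, so $R_{|\Lambda|}=\Lambda$. Let $\theta(\lambda)$ be the least $\tau$ with $\lambda\in R_\tau$, and put $\theta^*=\theta(\lambda^*)$.

**Lemma 1:**
$\theta^*\ge q^{\,d-k+1}/2^d$.

*Proof.* Let $u_\nu(\tau)$ be the number of predecessors of $\nu$ outside $R_{\tau-1}$. We show by induction that a node $\nu$ of height $h$ satisfies

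$$\sum_{\tau=1}^{\theta(\bar\nu)}q^{-u_\nu(\tau)}\ \ge\ \beta_h:=q^{1-k}(q/2)^h.$$

The root has no predecessors, so this proves the lemma. For a leaf, the last term alone is at least $q^{1-k}$.

Let $h\ge1$. Put $\theta_0=0$, $\theta_j=\theta(\overline{\nu j})$ and $\Sigma_j=\sum_{\tau\le\theta_j}q^{-u_\nu(\tau)}$. We have $u_{\nu j}(\tau)=u_\nu(\tau)+1$ for $\tau\le\theta_{j-1}$, and $u_{\nu j}(\tau)=u_\nu(\tau)$ afterwards. The induction hypothesis for $\nu j$ therefore gives

$$\beta_{h-1}\le \Sigma_j/q+(\Sigma_j-\Sigma_{j-1})^+ .$$

Suppose that $\Sigma_q<q\beta_{h-1}/2$. Taking $j=q,q-1,\dots,1$ in turn, we get $\Sigma_j\le\Sigma_q$ and hence $\Sigma_j-\Sigma_{j-1}>\beta_{h-1}/2$. Summing over $j$ gives $\Sigma_q>q\beta_{h-1}/2$, a contradiction. □

Let $\Lambda_\tau=R_\tau\setminus R_{\tau-1}$. We give the tables of $\Lambda_\tau$ to Alice for odd $\tau$ and to Bob for even $\tau$. Fix a deterministic protocol that sends at most $S$ bits, and let $\Pi$ be its transcript.

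For $R\subseteq\Lambda$, let $\mathcal H(R)$ be the uniform distribution on the pairs $(X,y)$ that satisfy (3) for all $\lambda\in R$. It can be generated in two ways.

(a) Choose $y$ uniformly. Then choose the tables independently and uniformly, subject to (3) for $\lambda\in R$.

(b) Choose all tables and all $y_\lambda$ with $\lambda\notin R$ independently and uniformly. Then compute the remaining $y_\lambda$ in order from (3).

Distances between distributions are total variation distances.

**Lemma 2:**
Suppose that $\lambda\notin R$ has at least $k$ predecessors outside $R$. Then the distributions of $(y,\Pi)$ under $\mathcal H(R)$ and $\mathcal H(R\cup\{\lambda\})$ have distance at most $\varepsilon_0:=\sqrt{S/w^k}$.

*Proof.* Use description (b) and fix all tables other than $X_\lambda$. Let $U$ consist of the coordinates of $y$ outside $R\cup\{\lambda\}$. In both distributions, $y$ is the same function of $(U,y_\lambda)$, and the address $J=J_\lambda(y)$ is the same function of $U$. At least $k$ coordinates of $J$ are distinct coordinates of $U$, so $p_j:=\Pr[J=j]\le w^{-k}$. Moreover, $U$ is independent of $(X_\lambda,\Pi)$.

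In one distribution $y_\lambda=X_\lambda[J]$, and in the other it is independent and uniform. Let $I_j$ be the mutual information, in bits, between $X_\lambda[j]$ and $\Pi$. The entries are independent, so $\sum_jI_j\le S$. By Pinsker's inequality and concavity, the distance between the two distributions of $(U,y_\lambda,\Pi)$ is at most

$$\sum_jp_j\sqrt{I_j}\le\Big(\sum_jp_jI_j\Big)^{1/2}\le\varepsilon_0 .$$

Averaging over the fixed tables completes the proof. □

**Theorem 4:**
On uniformly random tables, a protocol with fewer than $\theta^*$ rounds and at most $S$ bits finds the parity of $y_{\lambda^*}$ with probability at most $\frac12+q^{2d}\sqrt{S/w^k}$.

*Proof.* By averaging we may fix the random bits. After inserting an empty first message if necessary, Bob sends the odd-numbered messages. Thus message $\tau$ is sent by the player who does not hold $\Lambda_\tau$. Let $\Pi_\tau$ consist of the first $\tau$ messages, so that $\Pi_\tau=\Pi$ for $\tau\ge\theta^*$. Let $\delta_\tau$ be the distance between the distributions of $(y,\Pi_\tau)$ under $\mathcal H(R_{\tau-1})$ and $\mathcal H(R_\tau)$.

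By (a), the players' inputs are independent given $y$. The inputs that produce a given partial transcript form a rectangle. Hence, given $(y,\Pi_{\tau-1})$, the input of the sender of message $\tau$ has the same distribution under $\mathcal H(R_{\tau-1})$ and $\mathcal H(R_\tau)$. It follows that $\delta_\tau$ is also the distance between the two distributions of $(y,\Pi_{\tau-1})$. In particular, $\delta_1=0$.

For the same reasons, the probability of a value of $(y,\Pi_\tau)$ is a product of two factors, one for each player. We absorb the constant probability of $y$ into either factor. The factor of the holder of $\Lambda_\tau$ is $\alpha$ under $\mathcal H(R_{\tau-1})$, and becomes $\alpha'$ when $\Lambda_\tau$ is added to the set. The other factor is $\beta$, and becomes $\beta'$ when $\Lambda_{\tau+1}$ is added. Summing over the values of $(y,\Pi_\tau)$, we get

$$\delta_{\tau+1}=\sum\alpha'(\beta-\beta')^+\le\sum(\alpha'-\alpha)^+\beta+\sum\alpha(\beta-\beta')^+ .$$

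The first sum on the right is $\delta_\tau$. The second is the distance on $(y,\Pi_\tau)$ between $\mathcal H(R_{\tau-1})$ and $\mathcal H(R_{\tau-1}\cup\Lambda_{\tau+1})$.

Add the leaves of $\Lambda_{\tau+1}$ to $R_{\tau-1}$ one at a time, in decreasing order. Each has at least $k$ predecessors outside $R_{\tau-1}$, because it is not in $R_\tau$, and none of these has yet been added. By Lemma 2,

$$\delta_{\tau+1}\le\delta_\tau+|\Lambda_{\tau+1}|\,\varepsilon_0 .$$

Thus $\delta_\tau\le|\Lambda|\varepsilon_0$ for every $\tau$. Summing over $\theta^*\le\tau\le|\Lambda|$ shows that the distributions of $(y,\Pi)$ under $\mathcal H(R_{\theta^*-1})$ and $\mathcal H(\Lambda)$ have distance at most $q^{2d}\varepsilon_0$. Under the former, $y_{\lambda^*}$ is uniform and independent of $\Pi$, by (b). Under the latter, $y$ is the solution of (3). □

## 4. Systems on a path

We first write nested pointer chasing as an expression. An *expression* is either a lookup $X_\lambda[s]$, where each coordinate of $s$ is a variable or $0$, or has the form "let $a=g_1$ in $g_2$". Variables range over $[w]$, and each "let" introduces a new one.

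For a leaf, put $E_\lambda(s)=X_\lambda[s]$. For any other node, put

$$\begin{aligned}E_\nu(s)=\ &\text{let }a_1=E_{\nu1}(s,0)\text{ in let }a_2=E_{\nu2}(s,a_1)\text{ in }\cdots\\ &\text{let }a_{q-1}=E_{\nu(q-1)}(s,a_{q-2})\text{ in }E_{\nu q}(s,a_{q-1}).\end{aligned}$$

Let $y$ solve (3). By induction, $E_\nu(s)=y_{\bar\nu}$ when $s$ consists of the first $|\nu|$ address coordinates of the leaves below $\nu$. So the root expression $E$ has value $y_{\lambda^*}$. Viewed as a binary tree of "let" operations, $E$ has height $D\le qd$.

A *cascade* $\mathcal N$ of length $\ell$ has layers of vertices $V_0,\dots,V_{\ell-1}$, links from each layer to the next, and a line at each vertex. A path from the first layer to the last acts on a number by applying its lines in order. The least result that a path produces from $x$ is denoted by $\mathcal N(x)$.

We concatenate two cascades by adding all links between the adjacent end layers. Since lines are increasing, this composes their functions. *Scaling* by $Z>0$ multiplies all intercepts by $Z$, and changes the function to $Z\mathcal N(x/Z)$.

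A cascade is *complete* if it has all possible links. A complete cascade gives a path network on nodes $0,\dots,\ell$, with an arc from $t+1$ to $t$ for each line of $V_t$. The distance from $\ell$ to $0$ is $\mathcal N(0)$.

Let the integer $K$ bound $w$ and the lengths of all cascades used. We write $O^*(x)$ for a quantity of absolute value at most $K^{c}x$, where $c$ is an absolute constant. The estimates below are finite in number and hold once a parameter $\omega>0$ is below a fixed power of $1/K$. We can therefore fix a power $\Gamma=K^{O(1)}$ such that, for $\omega\le\Gamma^{-2}$, every $O^*(x)$ below is at most $\Gamma x/1000$ in absolute value. A line is *$\mu$-close* if $|\gamma-1|\le\mu$ and $|c|\le\mu$.

After $t$ layers, a pointer $a$ and a small number $z$ will be stored together as

$$\phi_{t,a}(z)=p_t(a)+\rho^{ta}z,\qquad\text{where } p_t(a)=a-\tfrac12t\omega a^2,\quad \rho=1-\omega .$$

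For a line $A(z)=\gamma z+c$, let $A^{t,a}=\phi_{t+1,a}\circ A\circ\phi_{t,a}^{-1}$. Then

$$A^{t,a}(x)=\gamma\rho^ax+I_A(a),\qquad I_A(a)=p_{t+1}(a)-\gamma\rho^ap_t(a)+c\rho^{(t+1)a}. \tag{4}$$

Suppose that $A$ is $\mu$-close with $\mu\le\omega$, and that $|a|,t\le K$. The expansion $\rho^a=1-\omega a+\frac12\omega^2a(a-1)+O^*(\omega^3)$ gives

$$I_A(a)=\frac{\omega+\omega^2}{2}a^2-\frac{t+1}{2}\omega^2a^3+O^*(\omega^3+\mu). \tag{5}$$

**Lemma 3:**
Let $\mathcal N_0,\dots,\mathcal N_{w-1}$ be complete cascades of length $\ell$ with $\mu$-close lines, where $\mu\le\omega/\Gamma$. Let $\mathcal S$ be the complete cascade whose layer $t$ consists of the lines $A^{t,b}$ with $b\in[w]$ and $A$ in layer $t$ of $\mathcal N_b$. Then the lines of $\mathcal S$ are $\Gamma\omega$-close, and

$$\mathcal S(a+z)=\phi_{\ell,a}(\mathcal N_a(z))\qquad\text{for } a\in[w],\ |z|\le\mu. \tag{6}$$

*Proof.* Closeness follows from (4) and (5). Let $z_t$ be the result of applying $t$ layers of $\mathcal N_a$ to $z$, and let $x=\phi_{t,a}(z_t)$. Then $z_t=O^*(\mu)$ and $x=a+O^*(\omega)$. By (4) and (5),

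$$A^{t,b}(x)=x-\frac\omega2a^2+\frac\omega2(b-a)^2+O^*(\omega^2+\mu).$$

The error is at most $\omega/500$, so the minimum over layer $t$ has $b=a$. It therefore equals $\phi_{t+1,a}(z_{t+1})$. Since $\phi_{0,a}(z)=a+z$, induction on $t$ gives (6). □

Formula (6) leaves behind the pointer $a$ and the factor $\rho^{\ell a}$. The next lemma removes both. Put $\omega_h=\Gamma^{-2h-2}$ and $Q=2w/\omega_D$. Define $\ell(g)=1$ for a lookup, and

$$\ell(\text{let } a=g_1\text{ in } g_2)=3\ell(g_1)+\ell(g_2)+1 .$$

**Lemma 4:**
Let $g$ be a subexpression of $E$ at depth $h$, and let $f:[w]\to[-1,1]$. For every assignment to the free variables of $g$, there is a complete cascade of length $\ell(g)$ that maps each $z\in[-1,1]$ to $z+f(\text{value of }g)$. Its lines satisfy $|\gamma-1|\le\Gamma\omega_h$ and $|c|\le Q^{\ell(g)}$.

*Proof.* For a lookup, take the single line $z+f(X_\lambda[s])$.

Otherwise $g$ is "let $a=g_1$ in $g_2$". Put

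$$\omega=\omega_h,\qquad\mu=\Gamma\omega_{h+1},\qquad\ell=\ell(g_2),\qquad Z=\mu Q^{-\ell}.$$

For each value of $a$, take the cascade for $(g_2,f)$ and scale it by $Z$. The lines become $\mu$-close, so Lemma 3 gives a cascade $\mathcal S$. A cascade for $g_1$, scaled by $2w$, can add to any number in $[-2w,2w]$ any prescribed function of the value of $g_1$ that is bounded by $2w$.

Now let $a$ be the value of $g_1$. Let $|z|\le Z$ and $z'=z+Zf(\text{value of }g)$. We concatenate five cascades.

(i) A cascade for $g_1$ adds $a$. This gives $a+z$.

(ii) The cascade $\mathcal S$ gives $p_\ell(a)+\rho^{\ell a}z'$.

(iii) A cascade for $g_1$ adds $-2p_\ell(a)$. This gives $x=-p_\ell(a)+\rho^{\ell a}z'$.

(iv)  One layer with the lines $U_b(x)=\rho^{-\ell b}(x+p_\ell(b))-b$, for $b\in[w]$, gives $z'-a$.

(v) A cascade for $g_1$ adds $a$. This gives $z'$.

To check (iv), note that $U_a(x)=z'-a$ and $x=-a+O^*(\omega)$. Therefore

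$$U_b(x)=x+\ell\omega\Big(\frac{b^2}{2}+bx\Big)+O^*(\omega^2)=x-\frac{\ell\omega}2a^2+\frac{\ell\omega}2(b-a)^2+O^*(\omega^2),$$

which is least for $b=a$.

The lines in (ii) and (iv) are $\Gamma\omega$-close. The others have slopes within $\mu$ of $1$ and intercepts of absolute value at most $2wQ^{\ell(g_1)}$. Scaling the whole cascade by $1/Z$ gives the required function, and its intercepts are bounded by $(2w/\mu)Q^{\ell(g_1)+\ell}\le Q^{\ell(g)}$. □

*Proof of Theorem 2.* Apply Lemma 4 to $E$ with $f(a)=a\bmod2$. The resulting path network has distance $y_{\lambda^*}\bmod 2$. By (2), feasibility of its system, with the two loops added, determines this parity.

The layout of the cascade does not depend on the tables, and each line depends on at most one table entry. Both properties hold for a lookup and are preserved by scaling, concatenation and Lemma 3. We give each arc to the holder of its entry, or to Alice if it has none. The players can then build their arcs without communication.

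Next we bound the size of the system. Each level of the $q$-ary tree multiplies the length by at most $4q$, so $\ell(E)\le(4q)^d$, and we may take $K=w(4q)^d$. Each layer has at most $w^D$ lines.

Every line is a composition of $O(D)$ maps. Each of these is a map $\phi_{t,a}^{\pm1}$, a multiplication by $Z^{\pm1}$ or $(2w)^{\pm1}$, a line $U_b$, or a translation by $0$, $1$, $a/(2w)$ or $-p_\ell(a)/w$. Each has rational coefficients with $O(\ell(E)wD\log K)$ bits. For fixed $q$ and $w$, the data therefore have $O((4q)^dd^3)$ bits.

Choose $q$, and then an even $w$, such that

$$q^{1-\varepsilon/4}/2\ge(5q)^{1-\varepsilon/2},\qquad w^{\varepsilon/4}\ge(5q)^{\kappa+5}.$$

Let $d$ be the largest integer with $(5q)^d\le n$, and let $k=\lceil\varepsilon d/4\rceil$. For large $n$ there are at most $n$ variables, the data have at most $n$ bits, and there are at most $(4q)^dw^{qd}+2\le n^C$ inequalities. Lemma 1 gives

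$$\theta^*\ge(n/5q)^{1-\varepsilon/2}>n^{1-\varepsilon}.$$

Also $q^{2d}\le n^2$ and $w^k\ge(n/5q)^{\kappa+5}$. By Theorem 4, a protocol with at most $n^{1-\varepsilon}$ rounds and $n^\kappa$ bits succeeds with probability at most $\frac12+O(n^{-1/2})$. □

## 5. Networks without parallel arcs

To prove Theorem 3 we will replace each line by a path of arcs with short data. We can afford this only if the number of lines is about $w^{d/2}$, the square root of the size of a table. The tables must then be stored in the links, and we need a version of Lemma 3 that avoids making $w$ copies of a cascade.

A *guarded cascade* has at each vertex a set of conditions of the form "variable $=$ constant", at most one for each variable. An assignment deletes the vertices whose conditions it violates. We require that some path survive every assignment.

Within its layer, a vertex $v$ is named by a *tag* and a *port* $(v_1,v_2,v_3)$ of nonnegative integers. Let $\Delta(a)=(a,a^2,a^3)$. The name $v+\Delta(a)$ has the same tag as $v$ and a translated port. In this section $K$ also bounds all port coordinates, and lines may have real coefficients.

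**Lemma 5:**
Let $\mathcal N$ be a guarded cascade of length $\ell$ with $\mu$-close lines, where $\mu\le\omega^3$. Choose one variable, and let $\mathcal N_a$ be the result of giving it the value $a$. There is a guarded cascade $\mathcal S$ in the other variables with the following properties.

(i) It has length $57\ell$ and $\Gamma\omega$-close lines, and it satisfies (6) under every assignment.

(ii) Each of its layers uses only the tags of one layer of $\mathcal N$. The largest port coordinate increases by less than $w^3$.

(iii) It contains one copy of each link of $\mathcal N$, and otherwise does not depend on those links.

*Proof.* Replace layer $V_t$ by a block of layers $W_0,\dots,W_{56}$. The even layers are copies of $V_t$. The odd layers are copies of $\{v+\Delta(b):v\in V_t,\ b\in[w]\}$. In every two consecutive layers of the block, link the even vertex $v$ and the odd vertex $v+\Delta(b)$, and give this link the *label* $b$. The old links run from $W_{56}$ to the layer $W_0$ of the next block.

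If the guard of $v$ requires the chosen variable to equal $b$, keep only the link with label $b$ out of the copy of $v$ in $W_0$. Place the other conditions of $v$ on that copy. The paths of $\mathcal S$ on which all labels equal $a$ now correspond exactly to the paths of $\mathcal N_a$. In each block such a path alternates between a vertex $v$ and $v+\Delta(a)$. We choose the lines so that it applies $A_v^{t,a}$, where $A_v(z)=\gamma_vz+c_v$ is the old line at $v$.

*The lines.* Fix $t$ and define

$$\psi(v)=\frac{\omega+\omega^2}{2}v_2-\frac{2t+1}{4}\omega^2v_3,\qquad \bar F(v)=\frac{1+\rho^{-v_1}}2,\qquad \bar G(j)=\frac{1+\rho^{j}}2 .$$

For $v\in V_t$ and $j\in\{0,\dots,K\}$, put $a=j-v_1$ and

$$M(v,j)=I_{A_v}(a)-\psi(\Delta(a))\,\bar F(v)\bar G(j).$$

Since $\bar F(v)\bar G(j)=1-\omega a/2+O^*(\omega^2)$, formula (5) gives $M(v,j)=O^*(\omega^3)$.

By (4), every row $M(v,\cdot)$ lies in the span of the nine functions

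$$1,\ j,\ j^2,\ j^3,\ \rho^j,\ j\rho^j,\ j^2\rho^j,\ j^3\rho^j,\ \rho^{(t+1)j}.$$

Expand the rows in an orthonormal basis of this span. The basis entries are at most $1$ in absolute value, and the coefficients are $O^*(\omega^3)$. After rescaling,

$$M(v,j)=6\sum_{r=1}^9\xi_r(v)\zeta_r(j),\qquad \xi_r,\ \zeta_r=O^*(\omega^{3/2}).$$

Define $e_i(v)$ and $e'_i(j)$ for $0\le i\le28$. They vanish for $i=0$ and $i=28$, and for $1\le r\le 9$,

$$(e_{3r-2},e_{3r-1},e_{3r})=(1,-2,1)\,\xi_r,\qquad (e'_{3r-2},e'_{3r-1},e'_{3r})=(1,-2,1)\,\zeta_r .$$

Let $\sigma_0=\sigma_{28}=1/56$, and let $\sigma_i=1/28$ otherwise. For an even vertex $v$ and an odd vertex $v'$, set

$$F_0=\gamma_v\rho^{-v_1},\qquad F_i=1+\Big(1-\frac{2i-1}{56}\Big)(\rho^{-v_1}-1)\quad(1\le i\le28),\qquad F_{29}=1,$$

$$G_i=1+\Big(1-\frac i{28}\Big)(\rho^{v'_1}-1)+e'_i(v'_1)\quad(0\le i\le 28),$$

$$B_i=-\sigma_i\psi(v)\bar F(v)+e_i(v),\qquad B'=\tfrac1{28}\psi(v')\bar G(v'_1).$$

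The vertex $v\in W_{2i}$ gets the line $(F_ix+B_i)/F_{i+1}$. The vertex $v'\in W_{2i-1}$ gets the line $(G_{i-1}x+B')/G_i$. Properties (ii) and (iii) hold by construction.

*Paths with a constant label.* Let a path alternate between $v$ and $v'=v+\Delta(a)$. Weight the number entering $W_{2i}$ by $F_iG_i$, and the number entering $W_{2i-1}$ by $F_iG_{i-1}$. The weighted number increases by $B_iG_i$ at $W_{2i}$ and by $B'F_i$ at $W_{2i-1}$. The final weight is $F_{29}G_{28}=1$. So the path maps $x$ to

$$F_0G_0\,x+\sum_{i=0}^{28}B_iG_i+B'\sum_{i=1}^{28}F_i .$$

Here $F_0G_0=\gamma_v\rho^a$ and $\sum_{i=1}^{28} F_i=28\bar F$. The pattern $(1,-2,1)$ is orthogonal to every arithmetic progression. Hence

$$\sum_i\sigma_iG_i=\bar G,\qquad\sum_i e_iG_i=\sum_i e_ie'_i=M(v,v'_1).$$

The intercept is therefore $(\psi(v')-\psi(v))\bar F\bar G+M(v,v'_1)$. Since $\psi$ is linear in the port, this equals $I_{A_v}(a)$. The block thus applies exactly $A_v^{t,a}$. Telescoping over $t$, we see that the least result produced from $a+z$ by a path with all labels $a$ is $\phi_{\ell,a}(\mathcal N_a(z))$.

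*Other paths.* Let $L_x(v)=v_2/2-v_1x$. For $|x|\le K$, the lines at $v\in W_{2i}$ and at an odd vertex $v'$ take the values

$$x-\sigma_i\omega L_x(v)+O^*(\omega^{3/2})\qquad\text{and}\qquad x+\frac{\omega}{28}L_x(v')+O^*(\omega^{3/2}).$$

In particular, they are $\Gamma\omega$-close. Along any path started at $a+z$, the current number stays within $O^*(\omega)$ of $a$.

A link with label $b$ has $L_a(v')-L_a(v)=b^2/2-ab$. Each coefficient $\sigma_i$ or $1/28$ is $1/56$ times the number of labelled links of the path at that vertex. So a path with labels $b_1,\dots,b_{56\ell}$ produces

$$a+z-\frac{\ell\omega}{2}a^2+\frac{\omega}{112}\sum_i(b_i-a)^2+O^*(\omega^{3/2}).$$

The error is at most $\omega/1000$. A path with all labels $a$ exists, so the minimum is attained by such a path. This proves (6). □

**Theorem 5:**
There is a cascade $\mathcal N$ with $\mathcal N(0)=y_{\lambda^*}\bmod 2$ and the following properties.

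(i) It has at most $2\cdot61^D$ layers, each with at most $w^{d/2+2}(Dw^3+1)^3$ vertices.

(ii) Its slopes lie in $[1/2,3/2]$. Its intercepts are bounded in absolute value by a number $H\ge1$ with $\log H\le 2^{O(D)}\log w$.

(iii) Its vertices and lines do not depend on the tables. The presence of each link depends on at most one table entry.

*Proof.* We repeat the induction of Lemma 4. This time we build, for each pair $(g,f)$, one guarded cascade that works under all assignments. There are three changes.

First, a lookup $X_\lambda[s]$ uses two layers, with all ports zero. Split the address into halves of lengths $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. The first layer has a vertex for each possible first half $u$, carrying the identity line. The second has a vertex for each possible second half $u'$ and each $o\in[w]$, carrying the line $z+f(o)$. The guards require these halves to agree with $s$. We link $u$ to $(u',o)$ when $X_\lambda[u,u']=o$. Every assignment leaves exactly one path, and that path adds $f(X_\lambda[s])$.

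Second, Lemma 5 replaces Lemma 3. The lines $U_b$ get tag $b$ and port zero. The lengths now satisfy $\ell(g)=3\ell(g_1)+57\ell(g_2)+1$, so $\ell(E)\le2\cdot61^D$. Port coordinates are at most $Dw^3$, and we take $K=2\cdot61^D+Dw^3$.

Third, we take $\omega_h=\Gamma^{-2\cdot4^h}$. Then $\mu=\Gamma\omega_{h+1}\le\omega_h^3$, as Lemma 5 requires.

The five stages in the proof of Lemma 4, and their bounds, use only (6) and the closeness of the lines of $\mathcal S$. They therefore apply without change. Each layer has at most $w^{d/2+2}$ tags, which gives (i). We may take $H=Q^{\ell(E)}$, and $\log Q=O(4^D\log K)$, which gives (ii). Property (iii) holds for lookups and is preserved by Lemma 5(iii). □

## 6. Short gains and costs

A long cost can be assembled bit by bit along a path. A long gain is harder to obtain, because gains can only be multiplied.

**Lemma 6:**
Let $b\ge2$ be an integer, $1/2\le\gamma\le2$ and $|c|\le2^b$. There is a composition of $b^{O(1)}$ lines whose slope and intercept are within $2^{-b}$ of $\gamma$ and $c$. Each of these lines has its intercept in $\{-1,0,1\}$, and its slope is a ratio of positive integers at most $b^{O(1)}$.

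*Proof.* We first show that, for each integer $t$ at least an absolute constant $t_0$, there is a number $\chi_t$ with

$$2^{-t-2}\le|\chi_t|\le2^{-t+1}$$

such that $e^{\chi_t}$ is a product of at most $t^3$ ratios of positive integers at most $t^{O(1)}$.

Let $N=t^3$. The first $2t$ power sums of a subset of $\{1,\dots,N\}$ take at most $(N^{2t+1}+1)^{2t}<2^N$ joint values. Two different subsets therefore have the same sums. Their difference is a nonzero vector $s\in\{-1,0,1\}^N$ with $\sum_is_ii^r=0$ for $1\le r\le2t$. Let $N'$ be its last nonzero position, and put

$$\Psi(z)=\sum_{i\le N'}s_i\ln(1-iz/N'),\qquad 0\le z<1.$$

The Taylor coefficients of $\Psi$ vanish through degree $2t$ and are at most $N$ in absolute value. So $|\Psi|\le N2^{-2t}\le2^{-t-1}$ on $[0,1/2]$.

Let $h=1/(10N^2)$. Between $1-2h$ and $1-h$, the term $i=N'$ changes by $\ln2$, and the other terms change by at most $N^2h=1/10$ in total. Thus $|\Psi|>1/4$ at one of these two points.

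The Taylor polynomial $P$ of some degree $r=t^{O(1)}$ is within $2^{-t-2}$ of $\Psi$ on $[0,1-h]$, because its error there is at most $Ne^{-hr}/h$. Let $z^*$ be the least $z\ge0$ with $|P(z)|=2^{-t}$. Then $1/2<z^*\le1-h$.

Markov's inequality states that a polynomial of degree at most $r$ that is bounded by $B$ on an interval of length $z^*$ has derivative bounded by $2r^2B/z^*$ there. Hence $|P'|\le4r^22^{-t}$ on $[0,z^*]$. Let $z$ be the largest multiple of $1/(8r^2)$ not exceeding $z^*$. Then $2^{-t-1}\le|P(z)|\le2^{-t}$, and $\chi_t=\Psi(z)$ has the stated properties.

Now start from $\ln\gamma$. For $t=t_0,\dots,\max\{t_0,b+2\}$, subtract the nearest integer multiple of $\chi_t$. After step $t$ the remainder is at most $2^{-t}$ in absolute value, so all multipliers are bounded by an absolute constant. The corresponding product of ratios is within $2^{-b}$ of $\gamma$.

Finally, round $c$ to a multiple of $2^{-b}$ and write it as a sum of $O(b)$ terms $\pm2^i$ with $|i|\le b$. Each term can be added by multiplying by $2^{-i}$, adding $\pm1$, and multiplying by $2^i$. This takes $O(b)$ lines per term, with slopes in $\{1/2,1,2\}$. □

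*Proof of Theorem 3.* Take the cascade of Theorem 5, and let $\ell$ be its length. Apply Lemma 6 to every line, with $b=2\ell+\lceil\log_2H\rceil+2$.

Along a path started at $0$, the original number after $t$ layers has absolute value at most $(2^t-1)H$. The errors therefore satisfy $\mathrm{err}_{t+1}\le2\,\mathrm{err}_t+2^{t-b}H$. So the result of every path changes by at most $\ell2^{\ell-b}H\le1/4$.

Replace each vertex by a directed path carrying its short lines, and each link by an arc of gain $1$ and cost $0$. Direct all arcs against the order in which the lines are applied. Attach a source to the last layer and a sink to the first, also by arcs of gain $1$ and cost $0$. The network is acyclic and has no parallel arcs, and its distance is within $1/4$ of $y_{\lambda^*}\bmod2$. By Theorem 5(iii), the players can build their arcs without communication.

By Theorem 5 and Lemma 6, there is an absolute constant $c_1\ge1$ with the following property. For fixed $q$ and $w$ and all large $d$, the network has at most $2^{c_1qd}w^{d/2}$ nodes, and its gains are ratios of integers at most $2^{c_1qd}$.

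Let $\eta=\varepsilon/30$. Choose $q$ with $q^{\varepsilon/4}\ge4$, and then an even $w$ with $w^\eta\ge2^{c_1q}$. Let $d$ be the largest integer with $w^{(1/2+\eta)d}\le n$, and let $k=\lceil(1-\varepsilon/4)d\rceil$. The network has at most $n$ nodes, and its integers are at most $n^{2\eta}\le n^\varepsilon$.

With $\delta=1/\log_2w$, Lemma 1 gives $\theta^*\ge2^d>n^\delta$ for large $n$. Since $q\le w^\eta$,

$$q^{4d}\,n^{2-\varepsilon}/w^k=O\big(w^{(6\eta-\varepsilon/4)d}\big)=o(1).$$

By Theorem 4, a protocol with at most $n^\delta$ rounds and $n^{2-\varepsilon}$ bits succeeds with probability at most $\frac12+o(1)$. □

## 7. Comparison with other results

Theorem 2 also bounds iteration counts. Call an algorithm *aggregating* if it keeps a global record and each iteration has the following form. Every arc computes, from its own data and the record, a vector of at most $n^\kappa$ integers with at most $n^\kappa$ bits each. The coordinatewise sums and minima over all arcs are then appended to the record. The answer is computed from the final record, and there is no limit on computation time.

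**Corollary 2:**
For all $0<\varepsilon<1$ and $\kappa\ge1$ there is a constant $C$ such that, for large $n$, every aggregating algorithm needs more than $n^{1-\varepsilon}$ iterations to decide TVPI systems with $n$ variables, at most $n^C$ inequalities and $n$-bit data.

*Proof.* Two messages of $O(n^{2\kappa})$ bits simulate an iteration. Apply Theorem 2 with $\varepsilon/2$ and $2\kappa+1$. □

One such iteration can assemble, to polynomial precision, the gradient and Hessian of any barrier that is a weighted sum over the inequalities. It can also supply everything needed to solve polynomially many pure shortest path problems on the network, with lengths computed from the arc data and the record. So neither Newton steps of this kind nor reductions of this kind to pure networks can decide TVPI systems in $n^{1-\varepsilon}$ stages.

The algorithms of Aspvall and Shiloach ([1]), Cohen and Megiddo ([9]), Hochbaum and Naor ([15]) and Karczmarz ([17]) give upper bounds on sequential time for TVPI feasibility. For optimization, Dadush et al. ([10]) give a strongly polynomial algorithm, and Jiang et al. ([16]) reach high accuracy in time nearly linear in $m+n^{1.5}$. Lueker, Megiddo and Ramachandran ([18]) decide feasibility in polylogarithmic time with $mn^{O(\log n)}$ processors, and show that it is in NC for bounded treewidth. There is no conflict with Theorem 2, since their processors can exchange the whole input.

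Assadi, Karpov and Zhang ([4]) prove that linear programming in two variables needs $m^{\Omega(1/p)}$ memory for a fixed number $p$ of passes. When $m$ is polynomial in the memory, a bound of that form forces only a constant number of passes. Theorem 2 shows that the dependence on the dimension in Theorem 1 is optimal up to a factor $n^\varepsilon$, already for TVPI feasibility.

In graph streams, Guruswami and Onak ([14]) prove superlinear memory bounds for reachability and shortest paths with up to about $\log n/\log\log n$ passes. Chen et al. ([7]) prove a bound of $n^{2-o(1)}$ for $o(\sqrt{\log n})$ passes. These carry over to networks with gains, and Theorem 3 raises the number of passes there to a power of $n$. Polynomial pass bounds were known for other problems, including minimum $s$–$t$ cut with exponentially large capacities ([2]) and degeneracy ([3]). We know of no earlier one for generalized shortest paths or TVPI feasibility.

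Several ingredients of our proofs have earlier sources. Theorem 4 extends the information argument for pointer chasing that goes back to Nisan and Wigderson ([20]). Labelling an acyclic graph by random tables is familiar from pebbling arguments in cryptography ([11]). Computing, using and erasing a pointer is Bennett's device ([5]). Keeping a sum of digits in the name of a vertex comes from the parametric shortest path constructions of Carstensen ([6]) and Mulmuley and Shah ([19]); see also Gajjar and Radhakrishnan ([12]). Lemma 5 makes that idea exact for compositions of affine maps and moves all numerical data off the links. The first step of Lemma 6 is the classical pigeonhole argument for the Prouhet–Tarry–Escott problem.

The results have limits. Theorem 2 uses long coefficients, and its exponent $C$ depends on $\varepsilon$ and $\kappa$. The exponent $\delta$ of Theorem 3 is small. Both constructions amplify tiny differences in the potentials, so they say nothing about algorithms that may violate the inequalities by an inverse polynomial amount. They also give no new bound for pure networks.
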